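\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\newcommand{\norm}[2]{\left\|#1\right\|_{#2}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\real}{\mathbb R}
\newcommand{\domain}{\mathcal D}
\newcommand{\range}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\Ad}{A^\dag}
\newcommand{\xast}{x_\ast}
\newcommand{\uast}{u_\ast}
\newcommand{\vast}{v_\ast}
\renewcommand{\theenumi}{\roman{enumi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title[A short proof of the Tikhonov dichotomy]{Tikhonov regularization of the
metric generalized inverse: A short proof of convergence and dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a bounded linear operator between reflexive, strictly convex Banach spaces
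with the Radon-Riesz property, Math\'e and Hofmann proved that the Tikhonov
scheme regularizes the metric generalized inverse. The regularized solutions
converge on the domain of this inverse, their norms tend to infinity outside of
it, and their images always converge to the metric projection of the data onto
the closure of the range. We give a short proof under the same assumptions. The
point is that the optimal residual is itself a minimum norm solution, namely for
the quotient map modulo the closure of the range. All three assertions then
follow from one elementary lemma, applied first to this quotient map and then to
the operator. In the same spaces the argument extends to noisy non-attainable
data, provided that the noise level tends to zero faster than the regularization
parameter.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

This note is concerned with the equation
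\begin{equation}\label{eq:main}
  Ax=y,
\end{equation}
where $A\colon X\to Y$ is a \emph{bounded linear} operator and $X,Y$ are
\emph{Banach spaces}. The null-space $\N(A)$ may be non-trivial, and the range
$\range(A)$ need be neither closed nor dense. The data $y\in Y$ are arbitrary.
In particular they may be \emph{non-attainable}, that is, at a positive distance
from $\range(A)$. The setting is that of Math\'e and
Hofmann~\cite[Thm.~4]{MH}.

\begin{assumption}[geometry of the spaces]\label{ass:geometry}
The spaces $X$ and $Y$ are \emph{reflexive} and \emph{strictly convex}, and they
have the \emph{Radon-Riesz property}: if $u_n\rightharpoonup u$ weakly and
$\|u_n\|\to\|u\|$, then $\|u_n-u\|\to0$.
\end{assumption}

In such a space a non-empty closed convex set contains exactly one element of
least norm. Hence each $y\in Y$ has a unique nearest point $Py$ in
$\overline{\range(A)}$, its \emph{metric projection}, and the following
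definition makes sense.

\begin{definition}[metric generalized inverse]\label{def:Ad}
Let
$$
\domain(\Ad):=\set{y\in Y:\ Py\in\range(A)}.
$$
For $y\in\domain(\Ad)$ we denote by $\Ad y$ the \emph{minimum norm solution} of
the equation $Ax=Py$.
\end{definition}

This mapping was studied by Wang and Wang~\cite{WW}. It extends the
Moore-Penrose inverse, and in general it is neither linear nor continuous. To
approximate it, one minimizes the \emph{Tikhonov functional}
\begin{equation}\label{eq:Tik}
T_\alpha(x,y):=\norm{Ax-y}{Y}^p+\alpha\norm{x}{X}^q,\quad x\in X,
\end{equation}
with $\alpha>0$ and fixed exponents $p,q\geq1$. Let $x_\alpha(y)$ be a
minimizer. The main theorem of~\cite{MH}, Theorem~4 there, states that under
Assumption~\ref{ass:geometry} we have, as $\alpha\to0$,
$$
Ax_\alpha(y)\to Py\quad (y\in Y),\qquad
x_\alpha(y)\to\Ad y\quad (y\in\domain(\Ad)).
$$
By Theorem~3 ibid., $\norm{x_\alpha(y)}{X}\to\infty$ for
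$y\notin\domain(\Ad)$. This alternative is the \emph{dichotomy phenomenon}. Our
goal is a simpler proof of these three limit relations. The separate analysis of
the Landweber and Schulz-Newton iterations in~\cite[Thm.~2]{MH} is not our
subject.

For $y\in\range(A)$ the convergence of the Tikhonov scheme is classical. We
refer to the study~\cite{HKPS}, the monographs~\cite{IVT,SKHK}, and the recent
account in~\cite[Thm.~9]{HH}. In Hilbert spaces with $p=q=2$ one has
$x_\alpha(y)=x_\alpha(Py)$, which reduces all $y\in\domain(\Ad)$ to that case,
but this identity is not available in general. The selection of a minimizer by a
vanishing penalty is a general principle in optimization, see
Attouch~\cite{Attouch}.

The only proof of the full statement known to us is the one in~\cite{MH}. It has
three separate compactness arguments, one for each limit relation, and each
comes with its own identification of the weak limit. Together they use the weak
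lower semi-continuity of a norm four times and the Radon-Riesz property twice.

We observe that the assertion in $Y$ and the assertions in $X$ are instances of
one statement. With the \emph{quotient map}
$$
Q\colon Y\to Y/\overline{\range(A)},
$$
the element $\Ad y$ is obtained by taking the minimum norm solutions of two
linear equations in turn:
\begin{equation}\label{eq:two}
\text{first } \vast \text{ of }\ Qv=Qy,\qquad
\text{then } \xast \text{ of }\ Ax=y-\vast .
\end{equation}
So it suffices to know when approximate solutions of a linear equation converge
to the minimum norm solution. This takes one extraction of a weak limit, one
chain of inequalities and one use of the Radon-Riesz property. The conclusion
for the first equation is exactly the hypothesis needed for the second, and the
dichotomy records whether the second equation is solvable. The tools are
classical; the contribution of this note is the reduction to~\eqref{eq:two}.

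Section~\ref{sec:lemma} contains the lemma on linear equations, and
Section~\ref{sec:tikhonov} deduces the theorem. This is the whole proof. As a
by-product, Section~\ref{sec:noise} treats noisy non-attainable data.
Appendix~\ref{sec:fundamentals} lists the textbook facts in use and checks the
definitions, and Appendix~\ref{sec:proof} proves the result on noise.

\section{Minimum norm solutions: A convergence lemma}
\label{sec:lemma}

The following lemma isolates an argument that is standard in the theory of
ill-posed problems, see e.g.~\cite{IVT}. For a quotient map it contains the
convergence of minimizing sequences in best approximation, which goes back to
Fan and Glicksberg~\cite{FG}. We prove it in full.

\begin{lemma}\label{lem:main}
Let $L\colon E\to F$ be a bounded linear operator between Banach spaces, let $E$
be reflexive, and suppose that $Lu_n\to b$.
\begin{enumerate}
\item\label{it:div} If $b\notin\range(L)$, then $\norm{u_n}{E}\to\infty$.
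\item\label{it:conv} Let $E$ have the Radon-Riesz property, and let $Lu=b$ have
a unique minimum norm solution $\uast$. If
$\limsup_{n}\norm{u_n}{E}\leq\norm{\uast}{E}$, then $u_n\to\uast$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every bounded subsequence of $(u_n)$ has a further subsequence
$u_{n_k}\rightharpoonup u$, and $Lu=b$ by the weak continuity of $L$. This
proves~\eqref{it:div}. In case~\eqref{it:conv} every subsequence is bounded, and
$$
\norm{\uast}{E}\leq\norm{u}{E}\leq\liminf_{k}\norm{u_{n_k}}{E}
\leq\limsup_{k}\norm{u_{n_k}}{E}\leq\norm{\uast}{E}.
$$
Hence $u=\uast$ and the norms converge, so that $u_{n_k}\to\uast$ by the
Radon-Riesz property. Since we started from an arbitrary subsequence,
$u_n\to\uast$.
\end{proof}

\section{Convergence and dichotomy: From residuals to solutions}
\label{sec:tikhonov}

Minimizers of~\eqref{eq:Tik} always exist, and they are unique except possibly
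for $p=q=1$, see Appendix~\ref{sec:fundamentals}. The proof does not use
uniqueness, so any choice of minimizers is allowed.

\begin{theorem}[{Math\'e and Hofmann~\cite[Thms.~3 and~4]{MH}}]\label{thm:main}
Let $A\colon X\to Y$ be a bounded linear operator, let
Assumption~\ref{ass:geometry} hold, and let $p,q\geq1$. For $y\in Y$ and
$\alpha>0$ let $x_\alpha(y)$ be any minimizer of~\eqref{eq:Tik}. Then, as
$\alpha\to0$,
\begin{enumerate}
\item\label{it:image} $Ax_\alpha(y)\to Py$ in norm for every $y\in Y$;
\item\label{it:inside} $x_\alpha(y)\to\Ad y$ in norm for $y\in\domain(\Ad)$;
\item\label{it:outside} $\norm{x_\alpha(y)}{X}\to\infty$ for
$y\notin\domain(\Ad)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any sequence $\alpha_n\to0$. Put $x_n:=x_{\alpha_n}(y)$ and
$v_n:=y-Ax_n$. Minimality means that
\begin{equation}\label{eq:min}
\norm{v_n}{Y}^p+\alpha_n\norm{x_n}{X}^q
\leq\norm{y-Ax}{Y}^p+\alpha_n\norm{x}{X}^q,\quad x\in X.
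\end{equation}

\emph{The equation $Qv=Qy$.} Its solution set is $y-\overline{\range(A)}$. Thus
each $v_n$ is a solution, and $\vast:=y-Py$ is the unique minimum norm solution.
Letting $n\to\infty$ in~\eqref{eq:min} for each fixed $x$ gives
$$
\limsup_{n}\norm{v_n}{Y}\leq\inf_{x\in X}\norm{y-Ax}{Y}=\norm{\vast}{Y}.
$$
Lemma~\ref{lem:main}\eqref{it:conv} with $L=Q$ yields $v_n\to\vast$, that is,
$Ax_n\to Py$.

\emph{The equation $Ax=Py$.} By what was just shown, the lemma applies with
$L=A$ and $b=Py$. If $Py\notin\range(A)$, it yields $\norm{x_n}{X}\to\infty$.
Otherwise insert $x=\Ad y$ in~\eqref{eq:min}. Since $y-A\Ad y=\vast$ and
$\norm{\vast}{Y}\leq\norm{v_n}{Y}$, we get
$\norm{x_n}{X}\leq\norm{\Ad y}{X}$, and the lemma yields $x_n\to\Ad y$.
\end{proof}

The two norm bounds drawn from~\eqref{eq:min} are the usual comparison
estimates, and they also appear in~\cite[App.~B]{MH}. Lemma~\ref{lem:main}
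replaces the rest of the argument given there.

\begin{remark}
Items~\eqref{it:image} and~\eqref{it:inside} are the defining properties of a
\emph{parametric regularization} in~\cite[Def.~3]{MH}, and \emph{sequential
regularizations} are defined analogously. For any such scheme the divergence
in~\eqref{it:outside} follows from Lemma~\ref{lem:main}\eqref{it:div} with
$L=A$, which does not need the Radon-Riesz property. So the abstract dichotomies
of~\cite[Thms.~1 and~3]{MH} are covered as well, by the same reasoning as there.
\end{remark}

\section{The case of noisy data}
\label{sec:noise}

Suppose now that only perturbed data $y+\xi$ with $\norm{\xi}{Y}\leq\delta$ are
available. According to~\cite[Rem.~7]{MH}, convergence for non-attainable $y$
had been established only in Hilbert spaces, with $p=q=2$ and
$\delta/\alpha\to0$, see~\cite{BEGNS}. The proof above extends to noisy data
under Assumption~\ref{ass:geometry}. The noise enters through the second
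difference
$$
\Delta(\xi):=\norm{\vast+\xi}{Y}^p+\norm{\vast-\xi}{Y}^p-2\norm{\vast}{Y}^p,
\qquad \vast=y-Py .
$$

\begin{proposition}\label{prop:noise}
Under the assumptions of Theorem~\ref{thm:main}, let $y\in Y$,
$0<\alpha_n\to0$ and $\norm{\xi_n}{Y}\leq\delta_n\to0$. Let $x_n$ minimize
$T_{\alpha_n}(\cdot,y+\xi_n)$. Then $Ax_n\to Py$. If $y\notin\domain(\Ad)$, then
$\norm{x_n}{X}\to\infty$. If $y\in\domain(\Ad)$ and
\begin{equation}\label{eq:choice}
\Delta(\xi_n)/\alpha_n\to0,
\end{equation}
then $x_n\to\Ad y$. Condition~\eqref{eq:choice} holds whenever
$\delta_n/\alpha_n\to0$.
\end{proposition}

The proof is given in Appendix~\ref{sec:proof}.

\begin{remark}
Condition~\eqref{eq:choice} also contains the familiar parameter choices. For
$y\in\range(A)$ we have $\vast=0$ and $\Delta(\xi)=2\norm{\xi}{Y}^p$, so
$\delta_n^p/\alpha_n\to0$ suffices. If $Y$ is a Hilbert space and $p=2$, the
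parallelogram law gives $\Delta(\xi)=2\norm{\xi}{Y}^2$, so
$\delta_n^2/\alpha_n\to0$ suffices for all $y\in\domain(\Ad)$.
\end{remark}

\appendix

\section{Background}
\label{sec:fundamentals}

\paragraph{{\bf Textbook facts}}
We use the following, see e.g.~\cite{Megginson}. A bounded sequence in a
reflexive space has a weakly convergent subsequence. Bounded linear operators
are weak-to-weak continuous. Continuous convex functions, in particular norms,
are weakly lower semi-continuous, and closed convex sets are weakly closed.

Consequently, a continuous, convex and coercive function attains its minimum on
every non-empty closed convex subset of a reflexive space. This gives the
existence of $Py$, of $\Ad y$ for $y\in\domain(\Ad)$, and of $x_\alpha(y)$. The
first two are unique by strict convexity.

\medskip
\paragraph{{\bf Uniqueness of the Tikhonov minimizer}}
Let $x$ and $x'$ minimize~\eqref{eq:Tik}. Then so does their midpoint, and both
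terms of~\eqref{eq:Tik} satisfy the midpoint convexity inequality with equality.
On a strictly convex space the function $\|\cdot\|^r$ is strictly convex for
$r>1$. Thus $q>1$ forces $x=x'$. If $p>1$, we get $Ax=Ax'$. Then $x$, $x'$ and
their midpoint have the same norm, and again $x=x'$.

For $p=q=1$ the uniqueness stated in~\cite[Prop.~2]{MH} can fail. Indeed, for
$X=Y=\real$, $A=I$ and $y=\alpha=1$, every $x\in[0,1]$ minimizes $|x-1|+|x|$.
Theorem~\ref{thm:main} covers this case, too.

\medskip
\paragraph{{\bf Agreement of the definitions}}
In~\cite{MH} the domain of $\Ad$ is written as $\range(A)+C_Y(A)$, where the
cone $C_Y(A)$ consists of the elements $c$ with $Pc=0$. Since $P(z+c)=z+Pc$ for
all $z\in\overline{\range(A)}$ and $c\in Y$, this is the domain in
Definition~\ref{def:Ad}. The identities required in~\cite[Def.~1]{MH} include
$$
A\Ad y=Py,\qquad \Ad A\Ad y=\Ad y,\qquad \Ad Ax=x-\pi_{\N(A)}x,
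$$
where $\pi_{\N(A)}$ is the metric projection onto $\N(A)$. By the first one,
$\xast:=\Ad y$ solves $Ax=Py$. The other two give $\pi_{\N(A)}\xast=0$, which
means that $\norm{\xast}{X}\leq\norm{\xast-z}{X}$ for all $z\in\N(A)$. So
$\xast$ is the minimum norm solution, as in Definition~\ref{def:Ad}.

\section{Proof of Proposition~\ref{prop:noise}}
\label{sec:proof}

Put again $v_n:=y-Ax_n$, so that $Qv_n=Qy$. In place of~\eqref{eq:min} we have,
for all $x\in X$,
\begin{equation}\label{eq:minnoise}
\norm{v_n+\xi_n}{Y}^p+\alpha_n\norm{x_n}{X}^q
\leq\norm{y-Ax+\xi_n}{Y}^p+\alpha_n\norm{x}{X}^q .
\end{equation}
As $\xi_n\to0$, this still gives
$\limsup_n\norm{v_n}{Y}\leq\norm{\vast}{Y}$. Lemma~\ref{lem:main} with $L=Q$
yields $Ax_n\to Py$, and with $L=A$ it yields $\norm{x_n}{X}\to\infty$ for
$y\notin\domain(\Ad)$.

Now let $y\in\domain(\Ad)$. The midpoint of $v_n+\xi_n$ and $\vast-\xi_n$ solves
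$Qv=Qy$, so its norm is at least $\norm{\vast}{Y}$. By convexity,
$$
2\norm{\vast}{Y}^p\leq\norm{v_n+\xi_n}{Y}^p+\norm{\vast-\xi_n}{Y}^p .
$$
Adding this to~\eqref{eq:minnoise} with $x=\Ad y$, we obtain
$$
\norm{x_n}{X}^q\leq\norm{\Ad y}{X}^q+\Delta(\xi_n)/\alpha_n .
$$
Under~\eqref{eq:choice}, Lemma~\ref{lem:main}\eqref{it:conv} with $L=A$ gives
$x_n\to\Ad y$. Finally, convexity, the triangle inequality and the mean value
theorem show that
$$
0\leq\Delta(\xi_n)\leq2p\left(\norm{\vast}{Y}+\delta_n\right)^{p-1}\delta_n .
$$
Hence $\delta_n/\alpha_n\to0$ implies~\eqref{eq:choice}. \qed

\end{document}
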